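# SAFE TISSUES: SHARP THRESHOLDS FOR CELL-TYPE CONFOUNDING IN MODIFIED TRANSFER ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GEASS selects interacting genes by maximizing a modified transfer entropy (mTE), which subtracts within-cell dependence from dependence between neighboring cells. We ask how strongly cell types can cluster before genes that merely mark those types receive a positive score. For two types arranged by a zero-field ferromagnetic Ising model, we bound the worst-case ratio of the two mTE terms on every graph, and compute it exactly under an explicit condition. On the square lattice, mTE rejects every panel of markers if and only if the neighbor correlation $\rho$ satisfies $4[(1+\rho)\log(1+\rho)-\rho]\le 2\log2-1$. The boundary is $\rho\approx0.4706$, inside the disordered phase, and rarely detected genes are extremal. With three or more types there is no safe range: in a ferromagnetic Potts tissue, arbitrarily weak clustering produces false positives, however the subtracted term is weighted. For tissues made of independently typed patches, we also bound the spurious score with an optimal constant.

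## 1 INTRODUCTION

In spatial transcriptomics, adjacent cells often share a type, and many genes depend on type. Two genes can therefore be dependent across cells when neither influences the other. A method for finding cellular interactions has to discount this dependence.

GEASS (Dong and Kluger, 2023) does so without type labels. It scores gene sets $A,B$ at a cell $o$ with neighborhood $N$ by

$$\mathrm{mTE}(A,B)=I(A_o;B_N)-I(A_o;B_o).\tag{1}$$

Confounding by type contributes to both terms, and one hopes that it contributes more to the second. In a benchmark with Ising-distributed types on a four-neighbor grid, mTE indeed made fewer false discoveries than transfer entropy (Schreiber, 2000). However, the guarantee that GEASS excludes nuisance features is argued for time series and uses $|N|=1$. In space, the first term collects evidence from several cells, while the second still uses one.

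This raises a question: **how much clustering of cell types can the subtraction in (1) absorb?** There are three obstacles.

- Feature selection searches over genes, so a guarantee must cover every way in which a gene can depend on type.
- Both genes are noisy. Standard data processing bounds compare the first term with information about the hidden type, which can be far larger than the second term.
- Neighbors can be synergistic, so their separate contributions cannot simply be added.

**Our contribution.** We study the worst-case ratio of the two terms in (1), which we call the confounding constant.

1. For two types, we determine the constant within a factor $1+\max_j\rho_j$ on every graph, where the $\rho_j$ are the neighbor correlations. Under an explicit condition we determine it exactly (Theorem 3.1).
2. We deduce the exact false-positive threshold on the square lattice and on regular trees of degree at least three (Theorem 3.3).
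3. For three or more types arranged in patches, we characterize the safe tissues and bound the spurious score optimally (Theorem 4.1).

### 1.1 Related works

**Spurious interactions.** Smirnov (2013) showed that imperfect observation creates spurious transfer entropy in time series. Bhattacharya et al. (2024) study nonsense associations between Markov random fields. Those are sampling effects, whereas ours persist with infinite data. In spatial omics, Fischer et al. (2021) include type labels in a regression, and Ni (2026) evaluates null selection under confounding by simulation. We know of no earlier threshold for mTE.

**Information contraction.** A binary symmetric channel with correlation $\rho$ contracts information by the factor $\rho^2$ (Ahlswede and Gács, 1976; Polyanskiy and Wu, 2017). Evans et al. (2000) proved that information about a spin is subadditive on trees, and Abbe and Boix-Adserà (2019) proved a $\chi^2$ analogue for synchronization on series-parallel graphs. Subadditivity fails for the asymmetric observations considered here (Remark 3.2).

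The closest two-channel problem is the double-sided information bottleneck (Dikshtein et al., 2022; Pichler, 2026). It concerns one pair of hidden bits under rate constraints, and Z-channels arise as extremizers there too. We use the posterior-bias description of channels common in that literature. Our main external tool is the correlation inequality of Ding, Song and Sun (2023). The polynomial construction in Theorem 4.1(c) adapts secret sharing (Shamir, 1979). Mossel and Peres (2003) used a related construction on trees.

## 2 THE CONFOUNDING CONSTANT

Fix a cell $o$ of an undirected graph, with neighbors $N=\{1,\dots,d\}$. Each cell $v$ has a hidden type $Z_v$. All features take finitely many values, and logarithms are natural.

**Assumptions:**

**A1 Markers.** Given $Z$, the nuisance features, called *markers*, are independent across genes and cells. The law of a marker in cell $v$ depends only on $Z_v$, through a channel that is the same in all cells.

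**A2 Other features.** The remaining features may interact arbitrarily, but are jointly independent of $Z$ and the markers.

A set of markers is itself a marker with a larger alphabet.

**Definition 2.1.** *The confounding constant $\Lambda$ is the least number such that*

$$I(A_o;B_N)\le\Lambda\,I(A_o;B_o)\tag{2}$$

*for any two distinct markers $A,B$ with arbitrary channels. If there is no such number, $\Lambda=\infty$. The tissue is safe at $o$ if $\Lambda\le1$.*

Thus $\Lambda$ is the smallest weight on the second term of (1) that cancels all confounding by type. The population target of GEASS is a pair of feature sets $(S_1,S_2)$ that maximizes mTE and has the smallest union among maximizers. Safety is exactly the condition under which this target excludes markers (see Appendix A.1 for the proof).

**Proposition 2.2.** *Assume A1–A2. If $\Lambda\le1$, no smallest maximizer contains a marker. If $\Lambda>1$, there is a panel of two markers for which every maximizer contains both.*

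**Remark 2.3.** The GEASS network applies one encoder $g$ to each cell before aggregating neighbors. Since $f(A)$ and $g(B)$ are again markers, a safe tissue satisfies

$$I\big(f(A_o);h(g(B_1),\dots,g(B_d))\big)\le I\big(f(A_o);g(B_o)\big)$$

for all maps $f,g,h$, whether or not they are injective.

## 3 TWO CELL TYPES

**A3 Ising tissue.** The types $Z_v\in\{-1,1\}$ follow an Ising model on a finite graph with nonnegative couplings and no external field, or a weak limit of such models.

Put $\rho_j=\mathbb E Z_oZ_j$ and $r_{jk}=\mathbb E Z_jZ_k$. These lie in $[0,1]$. Define

$$\varphi(y)=(1+y)\log(1+y)-y,\qquad \chi(y)=y^2-2\varphi(y),$$

$$\kappa(\rho)=\frac{\varphi(\rho)}{\varphi(1)},\qquad \eta(\rho)=\frac{\kappa(\rho)-\rho^2}{2}.$$

Here $\varphi(1)=2\log2-1\approx0.3863$, and $\chi,\eta\ge0$ on $[0,1]$.

### 3.1 General graphs

Our main result expresses the worst case over all genes through pair correlations of the types. It is proved in Appendix A.3.

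**Theorem 3.1.** *Assume A1 and A3, and let $\Lambda_0=\sum_{j=1}^d\kappa(\rho_j)$. Then*

$$\Lambda_0\le\Lambda\le\big(1+\max_j\rho_j\big)\Lambda_0.\tag{3}$$

*Moreover, $\Lambda=\Lambda_0$ whenever*

$$\sum_{k<j}r_{jk}\,\chi\big(\max\{\rho_j,\rho_k\}\big)\le\sum_j\eta(\rho_j).\tag{4}$$

The lower bound comes from two genes that are silent in one type and rarely detected in the other. Sparse counts are therefore extremal. Linearizing around weakly informative genes would instead give the ratio $\sum_j\rho_j^2$, which has the Kesten–Stigum form. For small correlations, $\Lambda$ exceeds this by a factor approaching $1/(4\log2-2)\approx1.29$.

**Remark 3.2.** Condition (4) cannot simply be dropped. If $d=2$ and $Z_o=Z_1=Z_2$, there are markers with $I(A_o;B_1,B_2)>I(A_o;B_1)+I(A_o;B_2)$, so $\Lambda>2=\Lambda_0$ (Appendix A.3).

### 3.2 Exact thresholds

Let $\rho_d^\star$ be the solution of $d\,\varphi(\rho)=2\log2-1$ in $(0,1]$. On infinite graphs we use the free-boundary Ising state at inverse temperature $\beta$. The next theorem is proved in Appendix A.4.

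**Theorem 3.3.** *Assume A1 and A3, with $\rho_j=\rho$ for all $j$. The tissue is safe if and only if $\rho\le\rho_d^\star$ in each of the following cases:*

*(a) the square lattice, where $\rho_4^\star\approx0.4706$ and the threshold is $\beta^\star\approx0.365$;*

*(b) the $d$-regular tree, for every $d\ge3$;*

*(c) any graph, provided that $d$ exceeds an absolute constant and the average of $r_{jk}$ over $k<j$ is at most $\rho$.*

The square lattice orders at $\beta_c\approx0.441$, so false positives begin while type correlations still decay exponentially.

**Remark 3.4.** Ordinary transfer entropy has no safe range. Let $A=Z$, and let $B$ be $Z$ erased with probability $1/2$. Then $I(A_o;B_N\mid B_o)=\frac12I(Z_o;B_N)$, which is positive as soon as some $\rho_j>0$. The interval $0<\rho\le\rho_d^\star$ is what the modification gains.

## 4 THREE OR MORE CELL TYPES

**A4 Patch tissue.** The cells are divided into patches by an arbitrary random partition. Each patch independently receives a type from a distribution $\pi$ with full support on $\{1,\dots,q\}$.

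This is the divide-and-color construction (Häggström, 2001). It describes clonal patches and includes every zero-field ferromagnetic Potts model (Edwards and Sokal, 1988). Let $K$ count the neighbors of $o$ in its own patch, and set

$$\omega=\max_{1\le k\le d}\ \frac1k\sum_{i=2}^k\mathbb P(K\ge i).$$

The following theorem is proved in Appendix A.5.

**Theorem 4.1.** *Assume A1 and A4.*

*(a) Any two markers satisfy $\mathrm{mTE}(A,B)\le\omega H(\pi)$.*

*(b) For $q\ge3$, the tissue is safe if and only if $\mathbb P(K\ge2)=0$. Otherwise there are binary markers with $I(A_o;B_o)=0<I(A_o;B_N)$, so $\Lambda=\infty$.*

*(c) For every fixed law of the partition, $\omega$ is optimal in (a). Along a sequence $q\to\infty$ with $\pi$ uniform, some markers achieve $\mathrm{mTE}(A,B)\ge(\omega-o(1))\log q$.*

For three equally common types, the example in (b) is simple. Gene $B$ is detected with probabilities $0,\frac12,1$ in the three types, and $A$ marks the intermediate type. One reading of $B$ says nothing about $A$. Two discordant readings from a patch identify the intermediate type.

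A Potts model with positive couplings on at least two edges at $o$ has $\mathbb P(K\ge2)>0$. For $q\ge3$ it is therefore unsafe at every finite temperature.

## 5 CONCLUSIONS

The subtraction in mTE absorbs confounding by two balanced cell types up to a threshold, which we have located exactly on the square lattice and on regular trees. In patch tissues with a third type, this protection is lost once a cell can share a patch with two neighbors.

**Limitations.** The results concern population scores and worst-case genes. A particular panel may behave well in an unsafe tissue, and a sparsity penalty can suppress a small positive score. When (4) fails, we obtain only the bounds (3). We do not treat Ising models with external fields, and Proposition 2.2 does not cover interacting genes that depend on type.

**Broader impact.** Benchmarks with two cell types can overstate robustness to confounding. The extremal examples suggest adding sparse markers, intermediate cell states and a range of clustering strengths.

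## APPENDIX

## A PROOFS

### A.1 Proof of Proposition 2.2

By A2, the score of $(S_1,S_2)$ is the score of its markers plus the score of its other features. Let $A$, $B$ and $C$ be the markers in $S_1\setminus S_2$, $S_2$ and $S_1\cap S_2$, respectively. Since $C$ is part of $B$, the chain rule gives

$$\mathrm{mTE}\big((A,C),B\big)-\mathrm{mTE}(A,B)=I(C_o;B_N\mid A_o)-H(C_o\mid A_o)\le0.$$

If $\Lambda\le1$, the marker score is therefore nonpositive. Deleting the markers does not lower the total score, so a smallest maximizer has none.

If $\Lambda>1$, take a panel of two markers with positive score. Every maximizer then has positive marker score. By the display, this is impossible with fewer than two markers. □

### A.2 Two lemmas

**Lemma A.1.** *Let $\rho\in[0,1]$ and $\Delta_\rho(x)=\kappa(\rho)\varphi(x)-\varphi(\rho x)$.*

*(i) For $y\ge-1$,*

$$\varphi(y)=y^2\int_0^1\frac{1-u}{1+uy}\,du,\qquad \chi(y)=y^3\int_0^1\frac{(1-u)^2}{(1+uy)^2}\,du.$$

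*In particular, $\varphi(y)/y^2$ is decreasing and convex, $\kappa(\rho)\ge\rho^2$, $\chi(y)$ has the sign of $y$, and $\chi(\rho)\le\rho^3/3$.*

*(ii) $\chi(\rho x)\le x^{5/2}\chi(\rho)$ for $x\in[0,1]$.*

*(iii) $\Delta_\rho\ge0$ on $[0,1]$, and $\Delta_\rho(x)\ge\eta(\rho)x^2(1-x)$ on $[-1,0]$.*

*Proof.* (i) The first identity is Taylor's formula with $\varphi''(y)=1/(1+y)$. The second follows by integration by parts.

(ii) We have $\chi(0)=\chi'(0)=0$, and $\chi''(y)/\sqrt y=2\sqrt y/(1+y)$ increases on $(0,1]$. Hence

$$\chi(\rho x)=x^2\int_0^\rho(\rho-y)\chi''(xy)\,dy\le x^{5/2}\chi(\rho).$$

(iii) The function $(1+x)\Delta_\rho''(x)=\kappa(\rho)-\rho^2(1+x)/(1+\rho x)$ is nonincreasing, and it is nonnegative at $0$. So $\Delta_\rho$ is first convex and then concave on $[0,1]$. Since $\Delta_\rho(0)=\Delta_\rho'(0)=\Delta_\rho(1)=0$, it is nonnegative there.

Next, convexity of $\varphi(y)/y^2$ and $\varphi(1)>1/3$ give

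$$\kappa(\rho)\le\rho^2\Big(\frac{1-\rho}{2\varphi(1)}+\rho\Big)\le\frac{\rho^2(3-\rho)}2.$$

This is equivalent to $\kappa(\rho)-\rho^3\ge6\eta(\rho)$. For $a\in[0,1]$, all terms of the following series are nonnegative, so

$$\Delta_\rho(-a)=\sum_{k\ge2}\frac{\kappa(\rho)-\rho^k}{k(k-1)}a^k\ge\eta(\rho)(a^2+a^3).\qquad\square$$

We use the following case of Theorem 1.1 of Ding, Song and Sun (2023). For a finite ferromagnetic Ising model with an arbitrary real external field $g$ and two sites $i\ne j$,

$$\mathbb E_g[Z_i\mid Z_j=1]-\mathbb E_g[Z_i\mid Z_j=-1]\le2\,\mathbb E_0[Z_iZ_j].\tag{5}$$

The left side is nonnegative by the FKG inequality.

**Lemma A.2.** *Assume A1 and A3. Fix sites $i\ne j$ with $\rho=\mathbb EZ_iZ_j$, and condition on finitely many marker readings. Let $m,n$ be the conditional means of $Z_i,Z_j$, and let $c$ be their conditional covariance. Then*

$$0\le c\le\rho\min\{1-m^2,\,1-n^2\}.\tag{6}$$

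*Moreover, for $s,t\in[-1,1]$ and $u\in[0,1]$, the quantity $D_u(s,t)=(1+sm)(1+tn)+ustc$ is nonnegative and satisfies*

$$c\,(1+u\rho st)\le\rho\sqrt{D_u(s,t)\,D_u(-s,-t)}.\tag{7}$$

*Proof.* **Step 1.** Let $p_{zz'}$ be the conditional law of the pair. Put $a=4\sqrt{p_{++}p_{--}}$ and $b=4\sqrt{p_{+-}p_{-+}}$. We claim that

$$0\le a-b\le\rho(a+b).\tag{8}$$

By continuity, it suffices to treat finite models and strictly positive likelihoods. Conditioning then adds a real external field. Write $p_{zz'}\propto e^{Jzz'+hz+h'z'}$, so that $\tanh J=(a-b)/(a+b)$. Subtracting $h$ from the field at $i$ leaves $J$ unchanged and makes the left side of (5) equal to $2\tanh J$. This proves (8).

**Step 2.** We have $c=(a^2-b^2)/4$, so $0\le c\le\rho(a+b)^2/4$. By Cauchy–Schwarz,

$$1-m^2=4(p_{++}+p_{+-})(p_{--}+p_{-+})\ge(a+b)^2/4,$$

and the same holds for $n$. This proves (6). It also proves (7) at $u=0$, because $D_0(s,t)D_0(-s,-t)\ge(1-m^2)(1-n^2)$.

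**Step 3.** Since $a+b\le2$, we have $c\le(a-b)/2$. Together with (8), this gives $(1+\rho)c\le\rho a$ and $(1-\rho)c\le\rho b$. Now $D_1(s,t)=\sum p_{zz'}(1+sz)(1+tz')\ge0$. By Cauchy–Schwarz,

$$\begin{aligned}\rho\sqrt{D_1(s,t)D_1(-s,-t)}&\ge\rho\sum_{z,z'}\sqrt{p_{zz'}p_{-z,-z'}}\,(1+sz)(1+tz')\\&=\frac\rho2\big[a(1+st)+b(1-st)\big]\ge c(1+\rho st).\end{aligned}$$

This is (7) at $u=1$. The general case follows because $D_u=(1-u)D_0+uD_1$ and the geometric mean is concave. □

### A.3 Proof of Theorem 3.1

For outcomes $\alpha$ of $A$ and $\alpha'$ of $B$, define the biases $s(\alpha)=\mathbb E[Z_v\mid A_v=\alpha]$ and $t(\alpha')=\mathbb E[Z_v\mid B_v=\alpha']$. Each spin is uniform, so

$$\mathbb P(A_v=\alpha\mid Z_v=z)=\mathbb P(A_v=\alpha)\,(1+s(\alpha)z),$$

and likewise for $B$.

Below, $s$ and $t$ denote random variables with the laws of $s(A_v)$ and $t(B_v)$, independent of each other and of everything else. They lie in $[-1,1]$ and have mean zero. Put $\nu=\mathbb Et^2$. The pair $(A_o,B_o)$ has density $1+st$ with respect to the product of its marginals, so

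$$I(A_o;B_o)=\mathbb E\varphi(st).\tag{9}$$

**Step 1: the lower bound.** Let both markers equal $1$ with probability $\varepsilon$ in type $+1$, and equal $0$ otherwise. Each bias is $1$ with probability $\varepsilon/2$ and is $-\varepsilon/(2-\varepsilon)$ otherwise. Thus (9) equals $\varepsilon^2\varphi(1)/4+O(\varepsilon^3)$.

Mutual information is a sum of nonnegative terms:

$$I(X;Y)=\sum_{x,y}p(x)p(y)\,\varphi\Big(\frac{p(x,y)}{p(x)p(y)}-1\Big).$$

In $I(A_o;B_N)$, keep the terms where $A_o=1$ and exactly one neighbor $j$ has $B_j=1$. Both marginal probabilities are asymptotic to $\varepsilon/2$, and the joint probability is asymptotic to $\varepsilon^2(1+\rho_j)/4$. Hence

$$I(A_o;B_N)\ge\frac{\varepsilon^2}4\Big(\sum_j\varphi(\rho_j)+o(1)\Big).$$

Letting $\varepsilon\to0$ gives $\Lambda\ge\Lambda_0$.

**Step 2: one neighbor at a time.** Now let the markers be arbitrary, and order the neighbors so that $\rho_1\le\dots\le\rho_d$. Fix $j$. Apply Lemma A.2 to $(Z_o,Z_j)$ given $B_{<j}=(B_1,\dots,B_{j-1})$, and put $\gamma_j=\mathbb E[mn]$. Then $\mathbb Em=\mathbb En=0$ and $\mathbb Ec=\rho_j-\gamma_j$.

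Write $x=st$ and $w=(1+sm)(1+tn)$. Relative to the product of the unconditional marginals, the conditional law of $(A_o,B_j)$ has density $w+xc$. The product of its conditional marginals has density $w$. Therefore

$$I(A_o;B_j\mid B_{<j})=\mathbb E\Big[w\,\varphi\Big(\frac{xc}w\Big)\Big]=\mathbb E\int_0^1\frac{(1-u)x^2c^2}{D_u(s,t)}\,du.$$

Outcomes with $w=0$ have $c=0$ and contribute zero. For the other outcomes and $u<1$, (7) gives

$$\frac{c^2}{D_u(s,t)}\le\frac{\rho_j^2\,D_u(-s,-t)}{(1+u\rho_jx)^2}.$$

For fixed $s,t$, the average of $D_u(-s,-t)$ over $B_{<j}$ is $1+u\rho_jx+(1-u)\gamma_jx$. The two integrals of Lemma A.1(i) now yield

$$I(A_o;B_j\mid B_{<j})\le\mathbb E\big[\varphi(\rho_jst)+\theta_j\,\chi(\rho_jst)\big],\qquad\theta_j=\gamma_j/\rho_j.\tag{10}$$

If $\rho_j=0$, then $c=0$, and (10) holds with $\theta_j=0$.

**Step 3: the size of the correction.** We claim that

$$0\le\theta_j\le\min\Big\{1,\ \nu\sum_{k<j}r_{jk}\Big\}.\tag{11}$$

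The bound $\theta_j\le1$ follows from $\mathbb Ec\ge0$.

For the other bounds, reveal $B_1,\dots,B_{j-1}$ in order. The conditional means of $Z_o$ and $Z_j$ are martingales starting at zero. So $\gamma_j$ is the sum of the expected products of their increments.

Given $B_{<k}$, let $\ell$ be the mean of $Z_k$, and let $c',c''$ be its covariances with $Z_o,Z_j$. A reading of $B_k$ with bias $t$ has relative likelihood $1+t\ell$. It changes the two means by $tc'/(1+t\ell)$ and $tc''/(1+t\ell)$. The conditional expected product of the increments is thus

$$c'c''\,\mathbb E_t\frac{t^2}{1+t\ell},$$

which we read as zero if $|\ell|=1$.

By (6), $0\le c'\le\rho_k(1-\ell^2)$ and $0\le c''\le r_{jk}$. Also $(1-\ell^2)/(1+t\ell)\le1-t\ell$. The displayed quantity therefore lies between $0$ and $\rho_kr_{jk}\,\mathbb E_t[t^2(1-t\ell)]$. Since $\mathbb E\ell=0$, we obtain

$$0\le\gamma_j\le\nu\sum_{k<j}\rho_kr_{jk}.$$

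Using $\rho_k\le\rho_j$ proves (11).

**Step 4: the general upper bound.** Summing (10) by the chain rule and using (9),

$$\Lambda_0I(A_o;B_o)-I(A_o;B_N)\ge\sum_j\mathbb E\big[\Delta_{\rho_j}(st)-\theta_j\chi(\rho_jst)\big].\tag{12}$$

By Lemma A.1, $\Delta_\rho\ge0$ on $[-1,1]$. On the same interval $\varphi(x)\ge x^2/3$, so

$$\chi(\rho x)\le\rho^3x^2/3\le\rho\,\kappa(\rho)\varphi(x).$$

Since $0\le\theta_j\le1$, the right side of (12) is at least $-(\max_j\rho_j)\Lambda_0I(A_o;B_o)$. This proves (3).

**Step 5: the exact constant.** We show that (4) makes the right side of (12) nonnegative. For every $t\in[-1,1]$,

$$t^2(1-t)\mathbf 1_{t<0}\ge-(1-t)(2\nu t+\nu^2).$$

Indeed, for $t<0$ the difference is $(1-t)(t+\nu)^2$, and for $t\ge0$ the right side is nonpositive. Taking expectations with $\mathbb Et=0$ and $\mathbb Et^2=\nu$ gives

$$\mathbb E\big[t^2(1-t)\mathbf 1_{t<0}\big]\ge\nu^2.\tag{13}$$

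Fix a value of $s$. We may assume $s\ge0$, since (13) also holds for $-t$. For $t\in[-1,0)$ we have $1-st\ge\frac{1+s}2(1-t)\ge\sqrt s\,(1-t)$. Lemma A.1(iii) and (13) then give

$$\mathbb E_t\,\Delta_{\rho_j}(st)\ge s^{5/2}\nu^2\,\eta(\rho_j).$$

On the other hand, Lemma A.1(i)–(ii) gives $\chi(\rho_jst)\le s^{5/2}t^2\chi(\rho_j)$ for all $t\in[-1,1]$. By (11),

$$\theta_j\,\mathbb E_t\,\chi(\rho_jst)\le s^{5/2}\nu^2\,\chi(\rho_j)\sum_{k<j}r_{jk}.$$

Both bounds carry the factor $s^{5/2}\nu^2$. Summing over $j$, applying (4) and averaging over $s$ proves $\Lambda\le\Lambda_0$. □

**The example in Remark 3.2.** The tissue $Z_o=Z_1=Z_2$ is a limit of strong couplings. Use the markers of Step 1 with detection rates $\delta$ for $A$ and $\varepsilon$ for $B$. By (9), as $\delta\to0$,

$$\frac2\delta I(A_o;B_1)\to F(\varepsilon):=\mathbb E\varphi(t)=\frac{\varphi(1)}2\varepsilon+\frac{\varepsilon^2}8+O(\varepsilon^3).$$

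The maximum of $B_1,B_2$ is a sufficient statistic for the type, and its detection rate is $2\varepsilon-\varepsilon^2$. Finally,

$$F(2\varepsilon-\varepsilon^2)-2F(\varepsilon)=\tfrac14\big(1-2\varphi(1)\big)\varepsilon^2+O(\varepsilon^3),$$

which is positive for small $\varepsilon$.

### A.4 Proof of Theorem 3.3

**Step 1: reduction to the threshold.** If $\rho>\rho_d^\star$, then $\Lambda\ge\Lambda_0>1$. It remains to verify (4) when $\rho\le\rho_d^\star$. With $R=\sum_{k<j}r_{jk}$, the condition reads $R\chi(\rho)\le d\,\eta(\rho)$.

By Lemma A.1(i), $\chi(\rho)/\rho^2$ increases and $\eta(\rho)/\rho^2$ decreases. In cases (a) and (b), $R$ and $\rho$ are nondecreasing in $\beta$ by Griffiths' inequality. In case (c), replace $R$ by its increasing upper bound $\binom d2\rho$. It therefore suffices to check the condition at $\rho=\rho_d^\star$.

Put $y_d=d(\rho_d^\star)^2$. At the threshold, the condition becomes

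$$\frac{2R}d\,\big(y_d-2\varphi(1)\big)\le1-y_d.\tag{14}$$

By Lemma A.1(i), $y_d$ decreases to $2\varphi(1)\in(0.7725,0.7726)$. Evaluating $\varphi$ gives $\rho_3^\star<0.55$ and $0.4706<\rho_4^\star<0.4707$. Hence $y_3<0.9075$ and $y_4<0.8863$. Since $0.98\times0.1138<0.1137$,

$$\text{(14) holds whenever } d\ge4 \text{ and } 2R/d\le0.98.\tag{15}$$

**Step 2: trees and large degrees.** On a tree, $r_{jk}=\rho^2$, so $2R/d=(1-1/d)y_d$. For $d\ge4$, apply (15). For $d=3$, (14) follows from $0.605\times0.135<0.0925$.

In case (c), $R\chi(\rho)\le\binom d2\rho^4/3\le y_d^2/6$, while $d\,\eta(\rho)=(1-y_d)/2$. The required inequality holds once $y_d<0.78$, which is true for all large $d$.

**Step 3: locating the square-lattice threshold.** Put $\tau=\tanh2\beta$. For $0<\beta<\beta_c$, the formula of Onsager (1944) for the neighbor correlation can be written as

$$\rho=\frac1{2\tau}\Big(1-\frac{1-2\tau^2}{\mathrm{AGM}(1,\,1-2\tau^2)}\Big),$$

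where AGM is the arithmetic–geometric mean. This function is analytic, nonconstant and nondecreasing, hence strictly increasing.

At $\tau=0.62$, the AGM is $0.5461\ldots$ and $\rho<0.466$. At $\tau=0.625$, the AGM is $0.536\ldots$ and $\rho>0.473$. Thus $\beta^\star$ is unique and satisfies $0.62<\tau<0.625$. We work at $\beta^\star$ from now on.

**Step 4: correlations between neighbors.** Let $S=Z_1+\dots+Z_4$ and $p_i=\mathbb P(|S|=i)$. Since $\mathbb E[Z_o\mid Z_N]=\tanh\beta S$,

$$4\rho=\mathbb E[S\tanh\beta S]=2\tau p_2+\frac{8\tau}{1+\tau^2}\,p_4.$$

Eliminating $p_4$ from $\mathbb ES^2=4p_2+16p_4$ gives

$$4+2R=\mathbb ES^2=8\rho\,(\tau+\tau^{-1})-4\tau^2p_2.\tag{16}$$

We need a lower bound on $p_2$. The four neighbors are pairwise nonadjacent, so they are independent given all other spins. By translation invariance, each conditional mean has the law of $\tanh\beta S$. Hölder's inequality gives

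$$1-2p_2=\mathbb E[Z_1Z_2Z_3Z_4]\le\mathbb E\tanh^4\beta S.$$

We have $\tanh^32\beta<0.625^3<3/8$ and $\tanh^34\beta<0.9^3<3/4$. Hence $\tanh^4\beta S\le\frac3{16}S\tanh\beta S$. It follows that $1-2p_2\le3\rho/4<0.36$, so $p_2>0.32$.

Substituting in (16),

$$4+2R<8(0.4707)(2.233)-4(0.62)^2(0.32)<7.92.$$

Thus $2R/4<0.98$, and (15) completes the proof. □

### A.5 Proof of Theorem 4.1

Let $W\sim\pi$. Given $W$, draw one reading $A$ and readings $B^{(1)},B^{(2)},\dots$ independently through the marker channels. Put $f(k)=I(A;B^{(1)},\dots,B^{(k)})$, so that $f(0)=0$ and $f(1)=I(A_o;B_o)$.

Let $\Pi$ be the partition restricted to $\{o\}\cup N$. It is independent of $(Z_o,A_o)$. Given $\Pi$, readings outside the patch of $o$ are independent of the type and readings of that patch. Hence $I(A_o;B_N,\Pi)=\mathbb Ef(K)$, and

$$\mathbb Ef(K)-H(\Pi)\le I(A_o;B_N)\le\mathbb Ef(K).\tag{17}$$

**Step 1: part (a).** For $1\le i\le d$, let

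$$\delta_i=I(W;B^{(i)}\mid B^{(<i)})=H(B^{(i)}\mid B^{(<i)})-H(B^{(1)}\mid W),$$

and set $\delta_{d+1}=0$. These numbers are nonnegative and sum to at most $H(\pi)$. They are nonincreasing because the readings are exchangeable. Data processing gives $f(i)-f(i-1)\le\delta_i$. By (17) and summation by parts,

$$\begin{aligned}\mathrm{mTE}(A,B)&\le\sum_{i=2}^d\mathbb P(K\ge i)\,\delta_i=\sum_{k=1}^d(\delta_k-\delta_{k+1})\sum_{i=2}^k\mathbb P(K\ge i)\\&\le\omega\sum_{k=1}^dk(\delta_k-\delta_{k+1})\le\omega H(\pi).\end{aligned}$$

**Step 2: part (b).** If $\mathbb P(K\ge2)=0$, then $\omega=0$, and the tissue is safe by (a).

Otherwise, there are neighbors $j\ne k$ that both lie in the patch of $o$ with probability $\lambda>0$. Put $\bar b=\pi_2/(\pi_1+\pi_2)$. In type $z$, let $B$ be Bernoulli with mean $b(z)$, where $b(1)=0$, $b(2)=1$ and $b(z)=\bar b$ for $z\ge3$. Let $A=\mathbf 1_{Z\ge3}$. Then $\mathbb E[B_o\mid A_o]=\bar b$, so $I(A_o;B_o)=0$.

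Consider $Y=(B_j-\bar b)(B_k-\bar b)$, and condition on $\Pi$ and $Z_o$. If $j$ and $k$ lie in different patches, at least one of these patches omits $o$, so $Y$ has conditional mean zero. Let $\lambda'$ be the probability that $j$ and $k$ share a patch that omits $o$. Then

$$\mathbb E[Y\mid Z_o=z]=\lambda\,(b(z)-\bar b)^2+\lambda'\,\mathrm{Var}_\pi(b).$$

Consequently,

$$\mathbb E[Y\mid A_o=0]-\mathbb E[Y\mid A_o=1]=\lambda\,\bar b(1-\bar b)>0,$$

and $I(A_o;B_N)>0$.

**Step 3: part (c).** Let $k$ attain the maximum defining $\omega$. For a prime $p$, identify the $q=p^k$ types with the polynomials of degree less than $k$ over $\mathbb F_p$. Let $A$ list the nonconstant coefficients of the type $W$. Let $B=(\xi,W(\xi))$, with a fresh uniform $\xi\in\mathbb F_p$ for each reading.

The values of $W$ at $i\ge1$ distinct points have entropy $\min\{i,k\}\log p$. Given $A$, they have entropy $\log p$. In particular, $f(1)=0$. For $1\le i\le d$, the sampled points are independent of $W$ and are distinct with probability at least $1-d^2/p$. Therefore

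$$f(i)\ge(1-d^2/p)\,(\min\{i,k\}-1)\log p.$$

Since $\mathbb E(\min\{K,k\}-1)_+=k\omega$, (17) gives

$$\mathrm{mTE}(A,B)\ge(1-d^2/p)\,\omega\log q-H(\Pi).$$

The entropy $H(\Pi)$ does not depend on $p$. Letting $p\to\infty$ finishes the proof. □
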